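\documentclass{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\let\emptyset\varnothing
\let\epsilon\varepsilon
\def\x{{\boldsymbol{x}}}
\def\bmu{{\boldsymbol{\mu}}}
\def\R{\mathbb R}
\def\Z{\mathbb Z}
\def\P{\mathbb P}
\def\F{\mathcal F}
\def\A{\mathcal A}
\def\M{\mathcal M}
\def\Leb{\operatorname{Leb}}
\newcommand{\mingap}{\lambda_{\min}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{prop}{Proposition}

\begin{document}

\title{Exactly when change points in highly dependent\\ time series can be counted}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sample is a concatenation of segments generated by unknown stationary ergodic process distributions. It is known that the change points can be located if their number is given, and that in general this number cannot be estimated. We determine which prior information about the change points makes the problem solvable. For any $\sigma$-compact family of admissible configurations, the number and the positions can be estimated consistently, in probability, if and only if no member of the family can be turned into another by adding points of stationary point processes to its segments. A known number of change points is a degenerate case of this condition. If the positions are only known to lie in an arbitrary set $\Theta$, the problem is solvable if and only if $\Theta$ has Lebesgue measure zero; otherwise the worst-case probability of a correct count is zero. We also find, in closed form, the threshold significance level above which a change in $\Theta$ can be detected with power tending to one. No independence or mixing is assumed.
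\end{abstract}

\section{Introduction}
In multiple change point estimation one observes a sequence
$$
\x=X_{1..\lfloor n\theta_1\rfloor},\ X_{\lfloor n\theta_1\rfloor+1..\lfloor n\theta_2\rfloor},\ \dots,\ X_{\lfloor n\theta_\kappa\rfloor+1..n}
$$
whose consecutive segments come from different process distributions, and seeks the parameters $0<\theta_1<\dots<\theta_\kappa<1$. Usually the observations are taken to be independent or mixing. The size of their random fluctuations can then be bounded, and $\kappa$ is found by counting the discrepancies that exceed the bound.

Khaleghi and Ryabko \cite{KR}, extending \cite{RR}, showed that the change points can be located when the segments are merely stationary ergodic and depend on one another arbitrarily. Their algorithm must be given $\kappa$. In this setting frequencies converge at no guaranteed rate, and one cannot consistently decide whether two samples have the same distribution \cite{R10}. The latter theorem is the reason given in \cite{KR,KR13} for the impossibility of estimating $\kappa$; see also \cite{R19}. The related methods either return a ranked list of candidates and leave $\kappa$ undetermined \cite{KR12}, or require the number of distinct distributions together with a lower bound on the segment lengths \cite{KR13}.

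What, then, has to be known about the change points? The two-sample theorem suggests that information on their positions is useless, since it seems to rule out even a test for a single change at a known position. This suggestion is wrong. A sequence with no change is not a pair of separate samples but one stationary sample. Such a sample can imitate a change, but it cannot choose where the imitation appears.

The main result of this paper is a necessary and sufficient condition for solvability. Prior information is described by a family of admissible configurations $\{\theta_1,\dots,\theta_\kappa\}$, and we prove the following.
\begin{enumerate}
\item A $\sigma$-compact family admits a consistent estimator if and only if it is {\em rigid}: stationary point processes cannot extend one of its members to another (Theorem~\ref{thm:rigid}). There is a parallel criterion for independent segments, and the two criteria differ.
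\item If all that is known is that each $\theta_k$ lies in a set $\Theta$, a zero--one law holds. For Lebesgue-null $\Theta$ the problem is solvable. For every other $\Theta$, no estimator guarantees any positive asymptotic probability of finding $\kappa$ (Theorem~\ref{thm:null}).
\item The infimum of the levels at which a change in $\Theta$ can be detected with power tending to one is the supremum of the densities of $\Theta$ in the intervals $(0,s)$ and $(1-s,1)$. Every larger level is attained for all $n$ and all stationary processes (Theorem~\ref{thm:level}).
\end{enumerate}
For instance, one estimator, given nothing but $\x$, counts and locates the changes whenever the $\theta_k$ lie in a certain dense $G_\delta$ set that contains all computable numbers. Consistency is meant in probability. We show that it cannot be strengthened to almost sure consistency in these results.

Several tools have earlier sources. As in \cite{KR,RR}, we compare adjacent windows in the empirical distributional distance, and as in \cite{KR} we use all dyadic scales. Taking local maxima of a sliding statistic is the moving-sum method \cite{EK}. That a given index is rarely a local maximum of a stationary sequence underlies Harris's shift test of independence \cite{Harris}, and Andrews \cite{Andrews} calibrates a test for a break at a known date by shifting it along the sample. Lemma~\ref{lem:argmax} is a discrete form of the constraints of Samorodnitsky and Shen \cite{SS} on the location of the supremum of a stationary process. Slowly switching processes are the usual counterexamples in this area \cite{R10}, and topological obstructions to consistency go back to \cite{LS}.

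\noindent{\bf Organisation.} Sections~\ref{sec:pre} and~\ref{sec:problem} fix the notation and the problem. Section~\ref{sec:results} states the theorems and describes the algorithm. Section~\ref{sec:ext} treats other kinds of prior information, and Section~\ref{sec:conc} concludes. The proofs are in Section~\ref{sec:proofs}.

\section{Preliminaries}\label{sec:pre}
Observations are real, and $a..b$ denotes an interval of integers. Let $B^{m,l}$ be the partition of $\R^m$ into dyadic cubes of side $2^{-l}$. For a word $y$ and $B\in B^{m,l}$, let $\nu(y,B)$ be the proportion of the $|y|-m+1$ subwords of length $m$ that lie in $B$; it is $0$ if $|y|<m$. For a function $f$ on the cubes put
$$
\|f\|:=\sum_{m,l\ge1}w_mw_l\sum_{B\in B^{m,l}}|f(B)|,\qquad w_m:=\frac1{m(m+1)}.
$$
\begin{defn}[Distributional distance \cite{Gray}]
For process distributions $\mu,\mu'$ and words $y,z$, let $d(\mu,\mu'):=\|\mu-\mu'\|$, $\hat d(y,\mu):=\|\nu(y)-\mu\|$ and $\hat d(y,z):=\|\nu(y)-\nu(z)\|$.
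\end{defn}
These quantities are at most $2$, and $d$ is a metric. A stationary process extends to a two-sided one. If $(Y_i)_{i\in\Z}$ is stationary ergodic with law $\mu$, the ergodic theorem gives
\begin{equation}\label{eq:erg}
\hat d(Y_{1..b},\mu)\to0,\qquad \hat d(Y_{-b+1..0},\mu)\to0\qquad\text{a.s.\ as }b\to\infty.
\end{equation}

Let $\M$ be the set of stationary {\em binary} process distributions with the weak topology. It is compact, convex and metrisable, and has a base of convex open sets. Its ergodic elements form a dense $G_\delta$ \cite{Par}. Hence so do the tuples of distinct ergodic elements in any finite power of $\M$.

We write $\Leb$ for outer Lebesgue measure. A {\em stationary point process} is a random locally finite subset of $\R$, possibly empty, whose law is translation invariant. By Fubini's theorem it contains any given point with probability $0$.

\section{Problem formulation}\label{sec:problem}
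A {\em configuration} is a finite, possibly empty, set $\theta=\{\theta_1<\dots<\theta_\kappa\}\subset(0,1)$. Put $\theta_0:=0$, $\theta_{\kappa+1}:=1$, $\pi_k:=\lfloor n\theta_k\rfloor$ and $\mingap:=\min_k(\theta_k-\theta_{k-1})$. Configurations carry the metric $D(\theta,\theta'):=\max_k|\theta_k-\theta'_k|$ if $|\theta|=|\theta'|$, and $D(\theta,\theta'):=1$ otherwise.

The data are generated as in \cite{KR}. A {\em model} is a pair $(\theta,\rho)$, where $\rho$ is the law of a matrix with $\kappa+1$ infinite rows. The laws $\rho_1,\dots,\rho_{\kappa+1}$ of the rows are stationary ergodic, and $\rho_k\ne\rho_{k+1}$. The dependence between the rows is arbitrary. The $k$-th segment $X_{\pi_{k-1}+1..\pi_k}$ of $\x$ consists of the first $\pi_k-\pi_{k-1}$ entries of row $k$.

The statistician knows only that $\theta$ belongs to a given family $\F$ of configurations. An estimator $\hat\theta_n=\hat\theta_n(\x)$ is {\em consistent on $\F$} if $D(\hat\theta_n,\theta)\to0$ in probability under every model with $\theta\in\F$. In particular, $\hat\kappa_n:=|\hat\theta_n|$ must then equal $\kappa$ with probability tending to one.

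\section{Main results}\label{sec:results}
For a configuration $\theta$ and a tuple $N=(N_1,\dots,N_{\kappa+1})$ of subsets of $\R$, put
$$
N|_\theta:=\bigcup_{k=1}^{\kappa+1}N_k\cap(\theta_{k-1},\theta_k).
$$
\begin{defn}[Rigidity]
A family $\F$ is {\em rigid} if, for every $\theta\in\F$ and every tuple $N$ of $|\theta|+1$ stationary point processes on a common probability space,
$$
\P\big(\theta\cup\xi\in\F\text{ for some nonempty }\xi\subset N|_\theta\big)=0.
$$
It is {\em weakly rigid} if this holds whenever the point processes are independent.
\end{defn}

\begin{thm}\label{thm:rigid}
Let $\F$ be a countable union of compact sets of configurations. There is an estimator consistent on $\F$ if and only if $\F$ is rigid. If $\F$ is not rigid, then even $\kappa$ cannot be estimated consistently, and even for binary data. When the rows are assumed independent, the same statements hold with ``weakly rigid'' in place of ``rigid''.
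\end{thm}

Weak rigidity says that the extra points of an admissible extension cannot slide.
\begin{prop}\label{prop:geom}
A Borel family $\F$ is weakly rigid if and only if, for every $\theta\in\F$ and all finite sets $\xi_1,\dots,\xi_{\kappa+1}\subset\R$, not all empty, the following set is Lebesgue-null:
$$
\Big\{u\in\R^{\kappa+1}:\ \xi_k+u_k\subset(\theta_{k-1},\theta_k)\text{ for all }k,\ \text{ and }\ \theta\cup\bigcup_k(\xi_k+u_k)\in\F\Big\}.
$$
\end{prop}

\noindent{\bf Examples.}
\begin{enumerate}
\item If $\kappa$ is known, no member of $\F$ contains another, so $\F$ is rigid. This recovers the solvability result of \cite{KR}, with convergence in probability.
\item It is not enough to know that $\kappa\in\{k,k+1\}$, or the parity of $\kappa$, or that $\mingap\ge\lambda$ for some $\lambda<1/2$.
\item Every countable family is rigid. So it is enough to know that the $\theta_k$ are rational, or that the segments, however many, have equal lengths.
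\item Suppose there is either no change or one episode $\{\theta_1,\theta_2\}$. Knowing the midpoint of the possible episode is enough. Knowing its duration is not.
\item The nonempty configurations with mean $1/2$ form a weakly rigid family, since an extension must satisfy a nontrivial linear equation in $u$. This family is not rigid: take $\theta=\{1/2\}$, $N_1=\Z+U$ and $N_2=\Z-U$ with $U$ uniform on $(0,1)$. Thus dependence between segments can make a solvable problem unsolvable.
\end{enumerate}

When the restriction concerns each position separately, no regularity is needed and the failure is complete.
\begin{thm}\label{thm:null}
Let $\Theta\subset(0,1)$ be any set, and let $\F_\Theta$ be the family of its finite subsets.
\begin{enumerate}
\item[(i)] If $\Leb(\Theta)=0$, there is an estimator consistent on $\F_\Theta$.
\item[(ii)] If $\Leb(\Theta)>0$, then for every estimator and every $c>0$ there is a model with $\theta\in\F_\Theta$ and independent binary rows under which $\liminf_n\P(\hat\kappa_n=\kappa)<c$.
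\end{enumerate}
\end{thm}

For the detection of a single change the transition is gradual. A test $\psi_n(\x)\in\{0,1\}$ has {\em full power on $\Theta$} if $\P(\psi_n=1)\to1$ under every model with $\kappa=1$ and $\theta_1\in\Theta$. Let
$$
M(\Theta):=\sup_{0<s\le1}\frac{\max\{\Leb(\Theta\cap(0,s)),\ \Leb(\Theta\cap(1-s,1))\}}{s}.
$$
\begin{thm}\label{thm:level}
Let $\Theta\subset(0,1)$ be any set.
\begin{enumerate}
\item[(i)] For every $\alpha>M(\Theta)$ there is a test with full power on $\Theta$ such that $\mu(\psi_n=1)\le\alpha$ for every $n$ and every stationary process distribution $\mu$.
\item[(ii)] If a test has full power on $\Theta$, even only for independent binary rows, then
$$\sup_{\mu\in\M\text{ ergodic}}\ \limsup_n\mu(\psi_n=1)\ge M(\Theta).$$
\end{enumerate}
\end{thm}
For an interval, $M([a,b])=(b-a)/\min\{b,1-a\}$. A change in $[0.49,0.51]$ can therefore be detected at level $4\%$, whereas for $[0.15,0.85]$ no level below $14/17$ is possible.

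\medskip
The estimators in Theorems~\ref{thm:rigid} and~\ref{thm:null} are instances of Algorithm~\ref{alg}. Let $h_j:=\lfloor n2^{-j}\rfloor$. Fix $J=J_n\to\infty$ such that $r:=h_J\to\infty$. Then $r=o(n)$, and $r$ can be made to grow as slowly as we wish.
\begin{defn}[Scores and peaks]
For $j\in1..J$ and $t\in h_j..n-h_j$, let
$$
\Delta_j(t):=\hat d(X_{t-h_j+1..t},X_{t+1..t+h_j}),\qquad Z_j(t):=\min_{i\in j..J}\Delta_i(t).
$$
An index $t\in3h_j..n-3h_j$ is a {\em $j$-peak} if $Z_j(t)>2^{-j}$ and $t$ is the leftmost maximiser of $Z_j$ on $t-2h_j..t+2h_j$.
\end{defn}
Distinct $j$-peaks are more than $2h_j$ apart. The prior information enters through {\em filters} $\A_{j,n}$, which are collections of subsets of $1..n$.

\begin{algorithm}[ht]
\caption{Counting and locating change points}\label{alg}
\begin{algorithmic}[1]
\State \textbf{input:} $\x=X_{1..n}$, filters $\A_{1,n},\dots,\A_{J,n}$
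\State $\Pi\gets\emptyset$
\For{$j=1..J$}
\State $\Pi_j\gets$ the set of all $j$-peaks
\State \textbf{if} $\Pi_j\in\A_{j,n}$ \textbf{then} $\Pi\gets\Pi_j$ \Comment{Level $j$ is accepted}
\EndFor
\State \textbf{return:} $\hat\theta_n:=\Pi/n$
\end{algorithmic}
\end{algorithm}

At every sufficiently fine level, each change produces exactly one peak, within distance $r$ of it. At a fixed level there are eventually no other peaks. Spurious peaks may persist at levels that grow with $n$, but within each segment they belong to a stationary point process. The filters become stricter with $j$, so that such points pass them with summable probability.

For Theorem~\ref{thm:null} the filters are explicit. Choose open sets $U_j\supset\Theta$ with $\Leb(U_j)\le4^{-j}$, and let $\A_{j,n}$ consist of all subsets of
\begin{equation}\label{eq:A}
A_{j,n}:=\{t\in1..n:\ [t/n,(t+1)/n)\subset U_j\}.
\end{equation}
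Taking the $U_j$ from a universal Martin-L\"of test \cite{ML} gives the estimator mentioned in the introduction. It is consistent whenever none of the $\theta_k$ is Martin-L\"of random.

\noindent\textbf{Computational complexity.} The algorithm evaluates $\hat d$ at most $n\log_2n$ times and makes at most $\log_2n$ calls to the filters; see \cite{R19} for the computation of $\hat d$. The filters for a general rigid family do not depend on the data, but we make no claim that they are computable.

\section{Generalisations: admissible dates and replicates}\label{sec:ext}
Prior information may concern the indices $\pi_k$ rather than the fractions $\theta_k$; for example, changes may occur only between recording sessions. It may also come from a second sample. Say that sets $S_n\subset1..n$ {\em suffice} if some estimator has the following property. For all $\kappa$, $\rho$ and $\lambda>0$, we have $D(\hat\theta_n,\{\pi_1/n,\dots,\pi_\kappa/n\})\to0$ in probability, uniformly over the $\pi_1,\dots,\pi_\kappa\in S_n$ for which all segments have length at least $\lambda n$.

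\begin{prop}\label{prop:dates}
(i) The sets $S_n$ suffice if and only if $|S_n|=o(n)$.

(ii) Suppose two independent samples are generated by models $(\theta,\rho)$ and $(\theta,\rho')$ with the same $\theta$. Then $\theta$, including its cardinality, can be estimated consistently with no prior information.
\end{prop}

Two features of Theorem~\ref{thm:rigid} cannot be removed. The first is the mode of convergence.
\begin{prop}\label{prop:as}
For no $\theta_1\in(0,1)$ is there an estimator of $\kappa$ that is almost surely consistent on the rigid family $\{\emptyset,\{\theta_1\}\}$.
\end{prop}

The second is that $\F$ needs some regularity. For $B\subset(0,\frac12)$, let $\F^B$ consist of the sets $\{x\}$ with $x\in B$ and the sets $\{x,y\}$ with $x\in(0,\frac12)\setminus B$ and $y\in(\frac12,1)$. No member contains another, so $\F^B$ is rigid. If $x\in B\setminus B'$, then $\F^B\cup\F^{B'}$ contains the $\sigma$-compact non-rigid family $\{\{x\}\}\cup\{\{x,y\}:y\in(\frac12,1)\}$. Hence an estimator of $\kappa$ from binary data is consistent on at most one $\F^B$. There are more sets $B$ than there are such estimators.

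\section{Concluding Remarks}\label{sec:conc}
We have characterised the information on the number and positions of change points that permits consistent segmentation of stationary ergodic data. The only obstruction is an admissible extension that a stationary process could have produced by itself.

Our positive results use stationarity itself, and not only the convergence of frequencies, so they do not cover the asymptotically mean stationary setting of \cite{KR}. It remains open to characterise the families that admit almost surely consistent estimators, and to include information about the distributions, such as that used in \cite{KR13}.

\section{Proofs}\label{sec:proofs}
\begin{proof}[Proof sketch]
Lemmas~\ref{lem:freq}--\ref{lem:filter} justify the above description of the algorithm. A compactness argument then turns rigidity into suitable filters. For the converses, Baire's theorem shows that a consistent procedure is uniformly accurate on some open set of stationary laws. Every such set contains processes that switch between nearby ergodic laws at the points of any given stationary point process, dilated by $n$. Their samples are also samples with true changes, which the procedure is obliged to report.
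\end{proof}

\subsection{The algorithm}
\begin{lem}\label{lem:freq}
Fix a model, an integer $C\ge1$ and $\epsilon>0$. With probability tending to one, $\hat d(X_I,\rho_k)\le\epsilon$ for every $k$ and every interval $I$ in segment $k$ that has length $|I|\ge r$ and lies within the first $C|I|$ or the last $C|I|$ positions of the segment.
\end{lem}
The last requirement is automatic if $|I|\ge n/C$.
\begin{proof}
Summed over $B\in B^{m,l}$, the difference between $|y|\nu(y,B)$ and the number of occurrences of $B$ in $y$ is at most $\min\{m,|y|\}$. Concatenating $y$ and $z$ creates at most $\min\{m,|yz|\}$ new subwords of length $m$. Hence
$$
\big\||yz|\nu(yz)-|y|\nu(y)-|z|\nu(z)\big\|\le4\sum_mw_m\min\{m,|yz|\}=o(|yz|).
$$
Let $Y$ be the two-sided extension of row $k$, and let $g(b):=\max_{a\in1..b}a\,\hat d(Y_{1..a},\rho_k)$. By \eqref{eq:erg}, $g(b)=o(b)$ a.s. For $I=a+1..b$ with $0\le a<b\le C|I|$, take $y=Y_{1..a}$ and $z=Y_I$ to obtain
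$$
|I|\,\hat d(Y_I,\rho_k)\le2g(C|I|)+o(|I|).
$$
This proves the claim at the beginning of the segment. The same argument applies to intervals $I\subset-C|I|+1..0$. By stationarity, the resulting probability bound is unchanged when the origin is moved to the end of the segment.
\end{proof}

Fix a model. Let $\delta:=\min_kd(\rho_k,\rho_{k+1})$, with $\delta:=1$ if $\kappa=0$, and choose $j_0$ with $2^{-j_0}<\min\{\mingap/5,\delta/2\}$. From now on $n$ is so large that all segments have length at least $4h_{j_0}$. Let $G_n$ be the event of Lemma~\ref{lem:freq} for $C=4$ and $\epsilon=\delta/5$. Call a $j$-peak {\em spurious} if its distance from each of $\pi_1,\dots,\pi_\kappa$ exceeds $2h_j$.

\begin{lem}\label{lem:peaks}
Let $j\in j_0..J$.
\begin{enumerate}
\item[(i)] On $G_n$, for each $k\in1..\kappa$ we have $Z_j(\pi_k)\ge3\delta/5$, and there is exactly one $j$-peak within $2h_j$ of $\pi_k$. Its distance from $\pi_k$ is less than $r$.
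\item[(ii)] There are stationary random sets $N_{k,j}\subset\Z$, $k\in1..\kappa+1$, with gaps larger than $n2^{-j}$, such that every spurious $j$-peak in segment $k$ belongs to $N_{k,j}$. They are independent if the rows are. A given index is a spurious $j$-peak with probability at most $2^j/n$.
\item[(iii)] For fixed $j$, the probability that there is a spurious $j$-peak tends to $0$.
\end{enumerate}
\end{lem}
\begin{proof}
(i) On $G_n$ the triangle inequality gives $\Delta_i(\pi_k)\ge3\delta/5$ for all $i\in j..J$. Suppose $r\le|t-\pi_k|\le3h_j$, and let $i\ge j$ be the least index with $h_i\le|t-\pi_k|$. Then $i\le J$, and $|t-\pi_k|\le3h_i$ because $h_{i-1}\le3h_i$. Both windows defining $\Delta_i(t)$ thus lie in one segment, among its $4h_i$ positions nearest to $\pi_k$. So $Z_j(t)\le\Delta_i(t)\le2\delta/5$.

Consequently the leftmost maximiser $t^*$ of $Z_j$ on $\pi_k-3h_j..\pi_k+3h_j$ satisfies $|t^*-\pi_k|<r\le h_j$ and $Z_j(t^*)\ge3\delta/5>2^{-j}$. It is a $j$-peak. Any $j$-peak $t$ within $2h_j$ of $\pi_k$ has $Z_j(t)\ge Z_j(\pi_k)$, so $|t-\pi_k|<r$. Then $|t-t^*|<2h_j$, which forces $t=t^*$.

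(ii) Extend each row to a two-sided stationary sequence, using independent randomisation for different rows. Index the $k$-th sequence so that it agrees with $\x$ on segment $k$, and compute from it the stationary score $Z_j^{(k)}(t)$, $t\in\Z$. Let $N_{k,j}$ be the set of those $t$ that are the leftmost maximiser of $Z^{(k)}_j$ on $t-h_j..t+h_j$. This set is stationary and its gaps are at least $h_j+1>n2^{-j}$. Hence $\P(t\in N_{k,j})\le2^j/n$. If $t$ is a spurious $j$-peak in segment $k$, then $t-2h_j+1..t+2h_j$ lies in that segment. So $Z_j=Z_j^{(k)}$ on $t-h_j..t+h_j$, and $t\in N_{k,j}$.

(iii) Apply Lemma~\ref{lem:freq} with $C=2^{j+1}$ and $\epsilon=2^{-j-1}$. With probability tending to one, $Z_j(t)\le\Delta_j(t)\le2^{-j}$ for all $t$ whose two windows lie in one segment.
\end{proof}

\begin{lem}\label{lem:filter}
Suppose that, for the given model, there is $j_1\ge j_0$ such that:
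\begin{enumerate}
\item[(a)] for all large $n$, $\A_{j_1,n}$ contains every set $\{t_1,\dots,t_\kappa\}$ with $|t_k-\pi_k|<r$ for all $k$;
\item[(b)] for all large $n$ and all $j\in j_1..J$,
$$\P(G_n\text{ holds, }\Pi_j\in\A_{j,n}\text{, and }\Pi_j\text{ contains a spurious peak})\le2^{-j}.$$
\end{enumerate}
Then the output of Algorithm~\ref{alg} satisfies $\P(D(\hat\theta_n,\theta)\le(r+1)/n)\to1$.
\end{lem}
\begin{proof}
By (a) and Lemma~\ref{lem:peaks}(i),(iii), level $j_1$ is accepted with probability tending to one. For any fixed $L\ge j_1$, Lemma~\ref{lem:peaks}(iii) and (b) bound the probability that some accepted level in $j_1..J$ has a spurious peak by $o(1)+\sum_{j>L}2^{-j}$. So this probability tends to $0$. Now apply Lemma~\ref{lem:peaks}(i) to the last accepted level.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:null}(i)]
Use the filters \eqref{eq:A} and $j_1=j_0$. Condition (a) holds because $U_{j_0}$ is open and $r=o(n)$. Since $|A_{j,n}|\le4^{-j}n$, Lemma~\ref{lem:peaks}(ii) and the union bound give (b).
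\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rigid}: sufficiency]
Write $\F$ as an increasing union of nonempty compact sets $K_j$, and put $\eta_n:=(r+1)/n$. Let $\beta_{j,n}$ be the supremum of
\begin{equation}\label{eq:beta}
\P\big(D(\theta\cup\xi,K_j)\le2\eta_n\text{ for some nonempty }\xi\subset(N/n)|_\theta\big)
\end{equation}
over $\theta\in K_j$ and over tuples $N$ of stationary random subsets of $\Z$ with gaps larger than $n2^{-j}$. In the independent case only independent tuples are allowed. Define
$$
\A_{j,n}:=\{\Pi\subset1..n-1:\ D(\Pi/n,K_j)\le\eta_n\}\ \text{ if }\beta_{j,n}\le2^{-j},\qquad \A_{j,n}:=\emptyset\ \text{ otherwise.}
$$

\noindent\textbf{Step 1: $\beta_{j,n}\to0$ for fixed $j$.} Suppose not. Then along a subsequence there are $\theta^n$ and $N^n$ for which \eqref{eq:beta} is at least some $\beta>0$. We may assume that $\theta^n\to\theta\in K_j$ and $|\theta^n|=|\theta|$.

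The subsets of $\R$ whose points are at least $2^{-j}$ apart form a compact metrisable space under vague convergence of counting measures. Passing to a further subsequence and using Skorokhod's representation, we may assume that $N^n/n\to N$ almost surely. For $u\in\R$, the set $(N^n_k+\lfloor nu\rfloor)/n$ has the law of $N_k^n/n$ and converges to $N_k+u$. Thus each $N_k$ is a stationary point process. Independence, if assumed, passes to the limit.

With probability at least $\beta$, the event in \eqref{eq:beta} occurs for infinitely many $n$. Fix such an outcome, with witnesses $\xi^n$. Along a subsequence, $\theta^n\cup\xi^n$ converges in $D$ to some $\theta'\in K_j$, and the ranks of the points of $\theta^n$ in $\theta^n\cup\xi^n$ are constant. Convergence in $D$ preserves cardinality. So $\theta\subset\theta'$, and $\xi^n$ converges to the nonempty set $\xi:=\theta'\setminus\theta$. A point of $\xi$ in $(\theta_{k-1},\theta_k)$ is a limit of points of $N^n_k/n$, and hence lies in $N_k$. Therefore $\xi\subset N|_\theta$ and $\theta\cup\xi\in\F$, contradicting (weak) rigidity.

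\noindent\textbf{Step 2: consistency.} Fix a model with $\theta\in\F$, and take $j_1\ge j_0$ with $\theta\in K_{j_1}$. Step~1 gives condition (a) of Lemma~\ref{lem:filter}. For (b), let $j\ge j_1$, and let $\xi$ be the set of spurious $j$-peaks divided by $n$. By Lemma~\ref{lem:peaks} we have $\xi\subset(N/n)|_\theta$ for $N=(N_{k,j})_k$, and $D(\Pi_j/n,\theta\cup\xi)\le\eta_n$ on $G_n$. So the event in (b) implies the event in \eqref{eq:beta}. It is also empty unless $\beta_{j,n}\le2^{-j}$. This proves (b).
\end{proof}

\subsection{The converses}
\begin{lem}\label{lem:baire}
Let $f_n$ be lower semicontinuous functions on a compact metric space, with $\limsup_nf_n\le a$ on a dense $G_\delta$ set $E$. For every $\epsilon>0$ and every nonempty open $V$, there are a nonempty open $V'\subset V$ and $n_0$ such that $f_n\le a+\epsilon$ on $V'$ for all $n\ge n_0$.
\end{lem}
\begin{proof}
The closed sets $\bigcap_{n\ge m}\{f_n\le a+\epsilon\}$, $m\ge1$, cover $E\cap V$. By Baire's theorem $E\cap V$ is not meagre, so the interior of one of them meets $V$.
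\end{proof}

We use the following {\em switching processes}. Take a stationary random partition of $\Z$ into intervals, called blocks, which carry labels $a$ from a finite set. A {\em cut at $t$} means that $t$ and $t+1$ lie in different blocks. Given the labelled partition, fill the blocks independently, using a law $\mu_a\in\M$ for a block labelled $a$. The resulting process is stationary. If there is no cut in $1..m-1$, the first $m$ symbols come from a single block. Hence:
\begin{itemize}
\item[(S)] If the label of position $1$ is uniformly distributed, the probability of a cut at a given index tends to $0$, and the laws $\mu_a$ converge, then the switching process converges in $\M$ to the average of their limits.
\end{itemize}
Whenever labels alternate or cycle, the label of position $1$ is uniform and independent of the cuts.

\begin{proof}[Proof of Theorem~\ref{thm:rigid}: necessity]
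Let $\theta\in\F$ and $N$ violate (weak) rigidity, and put $\kappa:=|\theta|$. After deleting each point of each $N_k$ independently with probability $1/2$, we have
$$
c:=\P\big(N|_\theta\ne\emptyset,\ \theta\cup N|_\theta\in\F\big)>0.
$$
Suppose that $\hat\kappa_n$ is consistent on $\F$ for binary data.

\noindent\textbf{Step 1: uniformity.} Let $\mathcal J$ be the compact metrisable space of laws of binary matrices with $\kappa+1$ rows, each row being stationary. In the independent case, take only product laws.

Let $\rho\in\mathcal J$, and let $\mu_k\in\M$ have $m$-dimensional marginals within $\epsilon_k$ of those of $\rho_k$ in total variation. Then some element of $\mathcal J$ has row laws $\mu_k$ and is within $\sum_k\epsilon_k$ of $\rho$ on the first $m$ columns. To obtain it, modify the first $m$ entries of each row by a maximal coupling, and continue the row by its conditional law under $\mu_k$, randomising independently for different rows. It follows that the laws with distinct ergodic rows, which form a $G_\delta$, are dense in $\mathcal J$.

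The functions $f_n(\rho):=\P_{\theta,\rho}(\hat\kappa_n\ne\kappa)$ are continuous on $\mathcal J$ and tend to $0$ on this $G_\delta$. By Lemma~\ref{lem:baire} there are $\rho^\circ,m,\epsilon,n_0$ such that
\begin{equation}\label{eq:unif}
f_n(\rho)\le c/2\quad\text{if $n\ge n_0$ and $\rho\in\mathcal J$ is within $\epsilon$ of $\rho^\circ$ on the first $m$ columns.}
\end{equation}
Choose $2(\kappa+1)$ distinct ergodic laws $\mu_{k,0},\mu_{k,1}$ sufficiently close to the $\rho^\circ_k$. Then for each $a\in\{0,1\}^{\kappa+1}$ there is $\rho^a\in\mathcal J$ with row laws $\mu_{k,a_k}$ that is within $\epsilon/2$ of $\rho^\circ$ on the first $m$ columns.

\noindent\textbf{Step 2: imitation.} Define a law $\rho^{(n)}$ as follows. Draw $N$ and an independent uniform $a$. Cut row $k$ at the positive integers of the form $\lfloor nx\rfloor-\pi_{k-1}$, $x\in N_k$, and label its blocks alternately by $0$ and $1$, starting with $a_k$. Fill the first blocks of all rows with the initial entries of the rows of one matrix drawn from $\rho^a$. Fill every other block independently, using $\mu_{k,b}$ for a block of row $k$ labelled $b$.

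Each row, taken by itself, is a switching process. In the independent case the rows are independent. So $\rho^{(n)}\in\mathcal J$. The probability of a cut in the first $m$ columns tends to $0$, since $\P(N_k\cap[0,u]\ne\emptyset)\downarrow0$ as $u\downarrow0$. By \eqref{eq:unif}, $f_n(\rho^{(n)})\le c/2$ for large $n$.

Now condition on $N$ and $a$. For all large $n$, the sample has exactly the law given by a model with configuration $\theta\cup N|_\theta$. The row laws of this model are among the $\mu_{k,b}$, consecutive ones differ, and the joint law of its rows does not depend on $n$. On the event defining $c$, consistency therefore makes the conditional probability of $\hat\kappa_n\ne\kappa$ tend to one. Fatou's lemma gives $\liminf_nf_n(\rho^{(n)})\ge c$, a contradiction.
\end{proof}

For the next proofs fix a Borel set $H$ with $\Theta\subset H\subset(0,1)$ and $\Leb(H)=\Leb(\Theta)$. Then $\Leb(H\cap I)=\Leb(\Theta\cap I)$ for every interval $I$, and every Borel superset of $\Theta$ contains almost all of $H$. More generally,
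\begin{equation}\label{eq:hull}
\text{every Borel superset of $\Theta^m$ contains almost all of $H^m$.}
\end{equation}
Indeed, by induction, the Borel set of those $x_1$ whose section contains almost all of $H^{m-1}$ includes $\Theta$, and Fubini's theorem applies.

\begin{proof}[Proof of Theorem~\ref{thm:null}(ii)]
Suppose that $\liminf_n\P(\hat\kappa_n=\kappa)\ge c$ under all the models in question. We construct one experiment in which many different answers must each have probability at least $c/2$.

Fix an integer $K>4/c$, a number $R$ with $K^2e^{-R}<1$, and $\eta\in(0,1)$ with $e^{-KR\eta}\ge3/4$. By the density theorem some interval $I$ has $\Leb(I\setminus H)\le\eta\Leb(I)/3$. Choosing points of $\Theta$ in its two outer thirds gives $a<b$ in $\Theta$ with $\Leb((a,b)\setminus H)\le\eta(b-a)$. Fix an ergodic $\mu_*\in\M$. Let $N_1,\dots,N_K$ be independent Poisson processes of rate $R/(b-a)$.

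\noindent\textbf{Step 1: nested experiments.} For $k\le K$ and an array $\bmu=(\mu_u)_{u\in\{0,1\}^k}$ in $\M$, define the {\em experiment of depth $k$} as follows. Start with the single block $\lfloor na\rfloor+1..\lfloor nb\rfloor$, labelled by the empty word. In round $i=1..k$, cut the current blocks at the indices $\lfloor nx\rfloor$, $x\in N_i$. Label the pieces of a block labelled $u$ alternately by $u0$ and $u1$, choosing the first label by a fresh fair coin. After round $k$, fill the blocks independently, using $\mu_u$ for label $u$. Fill the two outer parts of $1..n$ independently from $\mu_*$.

Let $\kappa_i$ be one more than the number of blocks after round $i$, and put $f_{k,n}(\bmu):=\P(\hat\kappa_n=\kappa_k)$. This is a continuous function of $\bmu$.

Let $T_n\bmu$ be the array of depth $k-1$ whose entry $u$ is the process that alternates between $\mu_{u0}$ and $\mu_{u1}$ with cuts at $\lfloor nx\rfloor$, $x\in N_k$. Cuts at different indices are independent. Hence $(\x,\kappa_1,\dots,\kappa_{k-1})$ has the same law in the experiment of depth $k$ with $\bmu$ as in that of depth $k-1$ with $T_n\bmu$.

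\noindent\textbf{Step 2: ergodic arrays.} Suppose the $\mu_u$ are ergodic and differ from each other and from $\mu_*$. Condition on the numbers of points of $N_1,\dots,N_k$ in $(a,b)$, on their relative order, and on the coins, indexed by round and rank of block. This fixes a sequence of row laws. The positions $x_1<\dots<x_m$ of the points have a density. Given these positions too, for large $n$ the sample follows the model with configuration $\{a,x_1,\dots,x_m,b\}$ and these independent rows, and $\kappa_k=m+2$.

The positions for which this model has $\liminf_n\P(\hat\kappa_n=m+2)<c$ form a Borel set disjoint from $\Theta^m$. By \eqref{eq:hull} it meets $H^m$ in a null set. Unconditionally, all the points lie in $H$ with probability at least $e^{-kR\eta}\ge3/4$. Fatou's lemma gives $\liminf_nf_{k,n}(\bmu)\ge3c/4$.

\noindent\textbf{Step 3: contradiction.} Apply Lemma~\ref{lem:baire} to $-f_{k,n}$ for $k=1,\dots,K$ in turn. We obtain nonempty convex open sets $V_u\subset\M$, with $V_{u0},V_{u1}\subset V_u$, such that for each $k$ and all large $n$,
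$$
f_{k,n}\ge c/2\quad\text{on }\prod_{|u|=k}V_u .
$$
Take $\bmu\in\prod_{|u|=K}V_u$. By (S), entry $u$ of $T_n^{K-k}\bmu$ converges to the average of the $\mu_v$ over the words $v$ extending $u$, and this average lies in $V_u$. By Step~1, in the experiment of depth $K$ we thus have $\P(\hat\kappa_n=\kappa_k)\ge c/2$ for every $k\in1..K$ and all large $n$. But $\kappa_1<\dots<\kappa_K$ except with probability at most $Ke^{-R}+o(1)$. So
$$
2<Kc/2\le\sum_{k=1}^K\P(\hat\kappa_n=\kappa_k)\le1+K^2e^{-R}+o(1),
$$
which is false for large $n$.
\end{proof}

\subsection{The exact level}
\begin{lem}[cf.\ \cite{SS}]\label{lem:argmax}
Let $\tau$ be the leftmost maximiser on $1..m$ of a stationary real sequence. If $A\subset1..m$ has density at most $\alpha$ in every interval $1..t$ and every interval $t..m$, then $\P(\tau\in A)\le\alpha$.
\end{lem}
\begin{proof}
Put $F(t):=|A\cap1..t|-\alpha t$. The hypothesis says that $F(m)\le F(t)\le F(0)$ for $t\in0..m$. Let $\tau'+1$ be the leftmost maximiser on $2..m+1$, so that $\tau'$ has the law of $\tau$. Either $\tau=1$, or $\tau'=\tau-1$, or $\tau'=m$. In each case $F(\tau')\le F(\tau-1)$. Therefore
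$$
\P(\tau\in A)-\alpha=\mathbb E[F(\tau)-F(\tau-1)]\le\mathbb E[F(\tau)-F(\tau')]=0.\qedhere
$$
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:level}(i)]
Let $0<\epsilon<\alpha-M(\Theta)$. By outer regularity there is an open $U$ with $H\subset U\subset(0,1)$ and $\int_{U\setminus H}dx/\min\{x,1-x\}\le\epsilon$. Then $M(U)\le M(\Theta)+\epsilon<\alpha$. Choose $J$ so that $r\le\sqrt n$, and put
$$
T:=r..n-r,\qquad A:=\{t:\ [t/n,(t+1)/n)\subset U,\ n^{3/4}\le t\le n-n^{3/4}\}.
$$
The density of $A$ in $r..t$ is zero for $t<n^{3/4}$, and at most $M(U)(t+1)/(t-r+1)$ otherwise. The symmetric bound holds for final intervals of $T$. So for all $n$ beyond some $n_0$ these densities are at most $\alpha$. For $n\le n_0$ set $\psi_n:=0$.

Let $\Delta_i^\pm(t):=\Delta_i(t)$ if $t\in h_i..n-h_i$; otherwise let $\Delta_i^-(t):=0$ and $\Delta_i^+(t):=2$. Define
$$
W^\pm(t):=\max_{j\in1..J}\ 2^{-j}\min_{i\in j..J}\Delta_i^\pm(t),
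$$
and let $\psi_n:=1$ if and only if $W^-(t)>\max_{T\setminus A}W^+$ for some $t\in A$.

{\em Level.} Under a stationary law, compute the same score $W$ from the two-sided extension of the process, where every $\Delta_i(t)$ is defined. Then $W$ is stationary and $W^-\le W\le W^+$. If $\psi_n=1$, the leftmost maximiser of $W$ on $T$ lies in $A$. By Lemma~\ref{lem:argmax} this has probability at most $\alpha$.

{\em Power.} Let $\kappa=1$ and $\theta_1\in\Theta$. For large $n$, the set $A$ contains all $t$ with $|t-\pi_1|<r$. By Lemma~\ref{lem:peaks}(i), $W^-(\pi_1)\ge2^{-j_0}\cdot3\delta/5$ on $G_n$. It remains to show that $\max_{T\setminus A}W^+\to0$ in probability.

Fix $L\ge1$ and work on the event of Lemma~\ref{lem:freq} with $C=2^{L+1}$ and tolerance $2^{-L}$. For $t\in T\setminus A$, the distance $e$ from $t$ to $\{0,\pi_1,n\}$ is at least $r$. Let $i\ge1$ be the least index with $h_i\le e$. Then $e\le3h_i$, so $\Delta_i(t)\le2^{1-L}$. This bounds the terms of $W^+(t)$ with $j\le i$ by $2^{-L}$. For $i<j\le L$, the windows of $\Delta_j(t)$ lie in one segment and have length at least $n/C$, which gives the same bound. The terms with $j>L$ are at most $2^{1-j}\le2^{-L}$. Thus $\max_{T\setminus A}W^+\le2^{-L}$.
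\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:level}(ii)]
Let $\alpha$ be the supremum in the statement. Let $Q_{\mu,\mu',t}$ be the law of $t$ symbols from $\mu$ followed by an independent sample of $n-t$ symbols from $\mu'$. Given weights $\omega_n(t)\in[0,1]$, $t\in1..n-1$, define the continuous functions
$$
e_n(\mu,\mu'):=\frac1n\sum_{t}\omega_n(t)\,Q_{\mu,\mu',t}(\psi_n=0).
$$
We claim that if $e_n\to0$ at every pair of distinct ergodic laws in $\M$, then
\begin{equation}\label{eq:claim}
\limsup_n\frac1n\sum_{t\le sn}\omega_n(t)\le s\alpha\qquad\text{for all }s\in(0,1].
\end{equation}

The theorem follows on taking $\omega_n(t):=n\Leb(H\cap[t/n,(t+1)/n))$. Indeed, for distinct ergodic $\mu,\mu'$ we have $Q_{\mu,\mu',\lfloor nx\rfloor}(\psi_n=0)\to0$ for all $x\in\Theta$, hence for almost all $x\in H$. So $e_n\to0$ by dominated convergence, and \eqref{eq:claim} gives $\Leb(\Theta\cap(0,s))\le s\alpha$. Time reversal preserves ergodicity. Applying \eqref{eq:claim} to the reversed test and the weights $\omega_n(n-t)$ gives the same bound for $(1-s,1)$.

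\noindent\textbf{Step 1: a chain of laws.} To prove \eqref{eq:claim}, fix $\eta\in(0,1)$, and put $q:=\lfloor1/s\rfloor+1$ and $C:=4q\eta^{-q}$. Fix an integer $L>q$ and $\epsilon>0$. By Lemma~\ref{lem:baire} there is a nonempty convex open $V_0\subset\M$ on which $\mu(\psi_n=1)\le\alpha+\epsilon$ for all large $n$. For $j=1,\dots,L$ in turn, apply the lemma to $e_n$ inside $V_{j-1}\times V_{j-1}$. This gives $\mu_j\in V_{j-1}$ and a nonempty convex open $V_j\subset V_{j-1}$ such that $e_n(\mu_j,\cdot)\le\epsilon$ on $V_j$ for all large $n$. Note that $\mu_i\in V_j$ whenever $i>j$.

\noindent\textbf{Step 2: two switching processes.} Let $\gamma_n$ cycle through $\mu_1,\dots,\mu_L$, with cuts forming a stationary renewal process whose gaps are uniform on $\lceil sn\rceil..\lceil sn\rceil+\lceil\eta n\rceil$. The mean gap $m_n$ is at most $(s+\eta)n$ for large $n$. For $j\le L-q$, let $\sigma_{j,n}$ cycle through $\mu_{j+1},\dots,\mu_{j+q}$, with a cut at each index independently with probability $1/n$. By (S) and convexity, $\gamma_n\in V_0$ and $\sigma_{j,n}\in V_j$ for large $n$.

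\noindent\textbf{Step 3: comparison.} Let $j\le L-q$ and $1\le t\le\min\{sn,n-1\}$. Under $\gamma_n$, consider the event that position $1$ has label $j$ and the first positive cut is at $t$. Since every gap is at least $t$, its probability is $1/(Lm_n)$.

Given this event, there are $\ell\le q-1$ further cuts in $t+1..n-1$, and the remaining blocks have labels $j+1,\dots,j+\ell+1$. Any particular pattern of $\ell$ cuts has conditional probability at most $(\eta n)^{-\ell}$. Under $\sigma_{j,n}$, the same cuts and labels on $t+1..n$ have probability at least $q^{-1}n^{-\ell}(1-1/n)^n\ge n^{-\ell}/(4q)$. So the conditional law of the sample is at most $C\,Q_{\mu_j,\sigma_{j,n},t}$.

These events are disjoint for different $(j,t)$, and $\omega_n\le1$. Hence, for large $n$,
\begin{align*}
\alpha+\epsilon\ \ge\ \gamma_n(\psi_n=1)
&\ge\frac1{Lm_n}\sum_{j=1}^{L-q}\sum_{t\le sn}\omega_n(t)\big(1-C\,Q_{\mu_j,\sigma_{j,n},t}(\psi_n=0)\big)\\
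&\ge\frac{L-q}{L}\cdot\frac n{m_n}\Big(\frac1n\sum_{t\le sn}\omega_n(t)-C\epsilon\Big).
\end{align*}
The left side of \eqref{eq:claim} is therefore at most $C\epsilon+\frac L{L-q}(s+\eta)(\alpha+\epsilon)$. Let $\epsilon\to0$, then $L\to\infty$, then $\eta\to0$.
\end{proof}

\subsection{The propositions}
\begin{proof}[Proof of Proposition~\ref{prop:geom}]
Suppose all the displayed sets are null, and let the $N_k$ be independent stationary point processes. Translating them by independent uniform variables $U_k$ does not change their joint law. Given $N$, there are countably many choices of finite sets $\xi_k\subset N_k$. Each choice gives an admissible proper extension only for a null set of values of $(U_k)$. So $\F$ is weakly rigid.

Conversely, suppose one of the sets has positive measure. After translating we may assume that $\xi_k\subset(0,1)$ for all $k$. The set then meets $(-1,1)^{\kappa+1}$ in positive measure. The processes $N_k:=\xi_k+U_k+2\Z$, with $U_k$ independent and uniform on $(-1,1)$, violate weak rigidity.
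\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dates}]
(i) The bounds in Lemmas~\ref{lem:freq}--\ref{lem:filter} depend on the $\pi_k$ only through a linear lower bound on the segment lengths. If $|S_n|=o(n)$, choose $r$ with $r|S_n|=o(n)$, and let $A$ be the $r$-neighbourhood of $S_n$. Let $\A_{j,n}$ consist of all subsets of $A$ if $|A|\le4^{-j}n$, and be empty otherwise. Then (a) holds because $|A|=o(n)$, and (b) follows from Lemma~\ref{lem:peaks}(ii).

If $\limsup_n|S_n|/n>0$, then for some $\lambda>0$ the same is true of $S_n\cap[\lambda n,(1-\lambda)n]$. Let $\omega_n$ be the indicator of this set. If the $S_n$ sufficed, the test $\psi_n:=\mathbb I\{\hat\kappa_n\ne0\}$ would have $e_n\to0$ and $\alpha=0$. This contradicts \eqref{eq:claim} with $s=1$.

(ii) Take $r\le\sqrt n$ and $j_n:=\lfloor\frac14\log_2n\rfloor$. Let $A$ be the $2r$-neighbourhood of the $j_n$-peaks of the second sample. Then $|A|=O(n^{3/4})$. By Lemma~\ref{lem:peaks}(i), with probability tending to one $A$ contains the $r$-neighbourhood of every $\pi_k$. Run Algorithm~\ref{alg} on the first sample, with the filters built from $A$ as in (i). Condition (b) follows by conditioning on the second sample. Condition (a) holds with probability tending to one, which is all that the proof of Lemma~\ref{lem:filter} uses.
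\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:as}]
Suppose $\hat\kappa_n$ is such an estimator. The functions $g_m(\mu):=\mu(\hat\kappa_n\ne0\text{ for some }n\ge m)$ are lower semicontinuous on $\M$ and tend to $0$ at every ergodic $\mu$. By Lemma~\ref{lem:baire}, there are $m$ and a nonempty convex open $V$ with $g_m\le\theta_1/8$ on $V$.

Let $\gamma_L$ alternate between two distinct ergodic elements of $V$, in blocks of length $L$ with a uniform phase. By (S), $\gamma_L\in V$ for large $L$. The first positive cut $t$ lies in $[\theta_1L/4,\theta_1L/2]$ with probability $\theta_1/4+o(1)$. For such $t$ and large $L$, the integer $n:=\lceil t/\theta_1\rceil$ satisfies $\lfloor n\theta_1\rfloor=t$ and $m\le L/4\le n\le L$. Given $t$ and the first label, $X_{1..n}$ therefore follows one of two fixed models with configuration $\{\theta_1\}$. So $\hat\kappa_n\ne0$ with conditional probability tending to one, uniformly in $t$. Hence $\liminf_Lg_m(\gamma_L)\ge\theta_1/4$, a contradiction.
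\end{proof}

\end{document}
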